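# Batch Size and Delay Are Different Critical Parameters for SGD with Arbitrary Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant stepsize, SGD with batch size $b$ and delays up to $\tau$ minimizes a smooth strongly convex function using $O((M+b\tau)\kappa\log\frac1\epsilon)$ stochastic gradients. Here $\kappa$ is the condition number and $M$ is the relative variance of the noise. We determine how far stepsize schedules can improve this bound. The optimal complexity is
$$(M+b\tau)\;\kappa^{\,1-\Theta\left(\sqrt{b/(M+b)}\right)}\log\tfrac1\epsilon .$$
The prefactor depends on the total parallelism $b\tau$, but the exponent ignores the delay. The lower bound holds for every nonnegative schedule. The upper bound holds for all smooth strongly convex functions, every fixed batch size, and inconsistent reads. On sparsified diagonal quadratics we find the exact exponent. There, mini-batch SGD can be $\sqrt\kappa$ times faster than Hogwild! at equal parallelism. We also show that artificial sparsification makes optimally scheduled asynchronous SGD polynomially slower, however large the delays are.

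## 1 Introduction

SGD can be parallelized by averaging $b$ gradients taken at one point, or by letting up to $\tau$ iterations overlap. In both cases the benefit eventually levels off. Stich, Mohtashami and Jaggi (2021) explain the two effects with one parameter. If the noise variance is at most $M\|\nabla f(x)\|^2$, their theorem gives the oracle complexity
$$O\big((M+b\tau)\,\kappa\log\tfrac1\epsilon\big)\tag{1}$$
on strongly convex problems. This predicts linear speedup until $b\tau\approx M$, regardless of how the parallelism is divided between batches and delays.

The bound (1) concerns a constant stepsize. Without noise, occasional long steps reduce the power of $\kappa$ (Young, 1953; Altschuler and Parrilo, 2025). It is not clear what remains of this gain in the setting of (1). Relative noise never becomes small compared with the gradient, and a long step amplifies it. A burst of stale gradients might average the noise out, as a batch does. It might also behave like several unstable steps in a row.

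**Contributions.** We keep the algorithm, the noise model and the delay model behind (1), and optimize over all stepsize schedules.

- We prove the lower bound $\Omega((M+b\tau)\kappa^{\alpha}\log\frac1\epsilon)$, with an explicit $\alpha$ that depends only on $b/M$. For Hogwild! ($b=1$) with $M\ge\log^2\kappa$, no schedule improves (1) by more than a constant, for any $\tau$.
- We construct schedules that match $1-\alpha$ up to a constant factor on all smooth strongly convex functions. To our knowledge, this is the first polynomial acceleration on that class by stepsizes alone when the relative noise stays fixed.
- We separate batches from delays. On sparsified diagonal quadratics our bounds agree up to absolute constants. At parallelism $M\ge\log^2\kappa$, the parallel time scales as $\kappa^{2/3}$ with batches and as $\kappa$ with delays.
- Stich et al. (2021, Section 6.2) found no guaranteed benefit from sparsifying gradients artificially. We prove that, under optimal schedules, it does harm in the worst case.

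## 2 Related Work

The asynchronous model goes back to Hogwild! (Recht et al., 2011). Its analysis through virtual iterates was developed by Mania et al. (2017), Leblond et al. (2018) and Stich and Karimireddy (2020). We use this technique for the constant-stepsize parts of our schedules. Arjevani et al. (2020) prove an $\Omega(\tau\sqrt\kappa\log\frac1\epsilon)$ lower bound for methods that stay in the span of delayed exact gradients.

For gradient descent, Chebyshev stepsizes give the rate $\sqrt\kappa$ on quadratics (Young, 1953). Silver stepsizes give $\kappa^{s}$ on smooth strongly convex functions, where $s=\log_{1+\sqrt2}2\approx0.7864$ (Altschuler and Parrilo, 2025). The exponent $s$ is now known to be optimal (Liu and Ye, 2026; Jeong and Hong, 2026). Our exponent $\alpha$ exceeds $s$ whenever $b\le M/5$. The idea of building schedules by concatenation appears in Zhang and Jiang (2024) and Grimmer et al. (2025). Their rules are for exact gradients, and ours is a different one.

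Less is known with noise. Agarwal et al. (2021) study additive perturbations of Chebyshev schedules on quadratics. Bai et al. (2025) and Bai and Zhou (2026) assume bounded variance and gain from long steps while the initial error dominates the noise. Vernimmen and Glineur (2025) find numerically that long-step schedules are fragile under adversarial relative errors. Momentum does accelerate SGD under relative noise (Vaswani et al., 2019), but it changes the algorithm, and our lower bound does not cover it.

## 3 Setup

### 3.1 Optimization Problem

**Assumption 1.** The function $f\colon\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex. Its minimizer is $x^\star$, and $\kappa:=L/\mu\ge2$.

### 3.2 Stochastic Noise

**Assumption 2.** Each oracle call at $x$ uses fresh randomness and returns $g(x)$ with
$$\mathbb E\,g(x)=\nabla f(x),\qquad \mathbb E\|g(x)-\nabla f(x)\|^2\le M\|\nabla f(x)\|^2+\sigma^2 .$$

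Let $\mathcal F$ be the class of these problems with $\sigma=0$, in all dimensions. The subclass $\mathcal Q$ of *sparsified diagonal quadratics* consists of the problems
$$f(x)=\tfrac12\sum_v\lambda_v[x]_v^2,\qquad [g(x)]_v=\zeta_v\lambda_v[x]_v,\qquad\lambda_v\in[\mu,L].$$
Here $\zeta_v=1/\Delta$ with probability $\Delta:=1/(1+M)$, and $\zeta_v=0$ otherwise.

### 3.3 Algorithm

A *schedule* is a deterministic sequence $\gamma_0,\dots,\gamma_{N-1}\ge0$. Iteration $k$ reads a point $x_k$ and computes the average $g_k$ of $b$ oracle calls there. Following Stich et al. (2021), we write
$$x_k=x_0-\sum_{j<k}\gamma_jJ_j^kg_j,\qquad \tilde x_k=x_0-\sum_{j<k}\gamma_jg_j .$$
The diagonal $0/1$ matrix $J_j^k$ records which coordinates of update $j$ are seen by iteration $k$. The output is $\tilde x_N$, the content of the memory after all writes.

**Definition 1 (execution).** An execution of degree at most $\tau$ is a family $(J_j^k)$, fixed before the samples are drawn, with $J_j^k=I$ whenever $k-j\ge\tau$.

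Mini-batch SGD is the case $\tau=1$, and Hogwild! is the case $b=1$.

**Definition 2 (oracle complexity).** A schedule is *$\epsilon$-accurate* on a class $\mathcal C$ if $\mathbb E\|\tilde x_N-x^\star\|^2\le\epsilon\|x_0-x^\star\|^2$ for all problems in $\mathcal C$, all $x_0$, and all executions of degree at most $\tau$. We denote by $T_{\mathcal C}(b,\tau)$ the least value of $bN$ over such schedules.

Schedules may depend on $L,\mu,M,b,\tau,\epsilon$. Iterations with stepsize zero are counted. Throughout, $0<\epsilon\le1/10$ and
$$\alpha:=\frac{\pi}{\pi+2\arcsin\sqrt{b/(M+b)}}\in\big[\tfrac12,1\big).$$

## 4 Main Results

**Theorem 1 (lower bound).** For all $M\ge0$ and all integers $b,\tau\ge1$,
$$T_{\mathcal F}(b,\tau)\ge T_{\mathcal Q}(b,\tau)\ge\tfrac1{5000}\,(M+b\tau)\,\kappa^{\alpha}\log\tfrac1\epsilon .$$
One-dimensional problems suffice.

**Theorem 2 (upper bound).** There are absolute constants $c,C>0$ such that, for all $M,b,\tau$, some schedule with
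$$bN\le C\,(M+b\tau)\,\kappa^{\,1-c\sqrt{b/(M+b)}}\log\tfrac1\epsilon$$
has the following guarantee. Under Assumptions 1 and 2, in every execution of degree at most $\tau$,
$$\mathbb E\|\tilde x_N-x^\star\|^2\le\epsilon\|x_0-x^\star\|^2+\frac{\sigma^2}{\mu^2(M+b)} .$$

**Theorem 3 (exact rate on $\mathcal Q$).** With absolute constants, $T_{\mathcal Q}(b,\tau)=\Theta\big((M+b\tau)\kappa^\alpha\log\frac1\epsilon\big)$.

The proofs are in Appendices A–C. Since $\arcsin u\le\pi u/2$, we have $1-\alpha\le\sqrt{b/(M+b)}$. Theorems 1 and 2 therefore give the complexity stated in the abstract. In particular, (1) is optimal up to constants if and only if
$$\sqrt{b/(M+b)}\,\log\kappa=O(1).$$
This criterion does not involve $\tau$.

Our proof of Theorem 2 gives $c=10^{-6}$ and a large $C$. We have not optimized them, and we do not propose the schedule for practical use.

## 5 Large Batch Training

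**Speedup and critical parallelism.** Suppose $M\ge\log^2\kappa$. We can spend a parallelism $P$ on delays ($b=1,\tau=P$) or on batches ($b=P,\tau=1$). With delays we have $\kappa^\alpha\ge\kappa/e$. With batches we have $\alpha=2/3$ at $P=M$, and $\alpha-\frac12=\Theta(\sqrt{M/P})$ for $P\ge M$. Theorem 3 gives the following parallel times $T_{\mathcal Q}/P$, up to constants and the factor $\log\frac1\epsilon$.

| Parallelism | Bound (1) | Best schedule, delays | Best schedule, batches |
|---|---|---|---|
| $P\le M/\log^2\kappa$ | $M\kappa/P$ | $M\kappa/P$ | $M\kappa/P$ |
| $P=M$ | $\kappa$ | $\kappa$ | $\kappa^{2/3}$ |
| $P\ge M\log^2\kappa$ | $\kappa$ | $\kappa$ | $\kappa^{1/2}$ |

So $M$ remains the critical delay. The speedup from batches becomes superlinear beyond $M/\log^2\kappa$ and saturates only at $M\log^2\kappa$.

The separation is not special to quadratics. Theorems 1 and 2 give $T_{\mathcal F}(1,P)/T_{\mathcal F}(P,1)=\Omega(\kappa^{c/2})$ for every $P\ge M\ge\log^2\kappa$.

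**Learning rate.** For averaged batch gradients, the critical stepsize of Stich et al. (2021) has order $b/(L(M+b\tau))$. This quantity constrains every schedule. Lemmas 3 and 4 show that any accurate schedule satisfies
$$\frac1N\sum_k\min\Big\{\gamma_k,\frac1{2L}\Big\}\le\frac{91\,b}{L(M+b\tau)} .$$
An average stepsize much above the critical one can therefore come only from rare steps longer than $1/(2L)$.

**Which delays are harmful.** Suppose every delay is maximal, so that $J_j^k=0$ for $k-j<\tau$. Then $\tau$ equal steps followed by $\tau-1$ zero steps reproduce a batch of size $b\tau$, as in the wait-and-collect method of Woodworth et al. (2018). The separation thus comes from variable delays, which the model behind (1) permits.

With inconsistent reads, even knowing the delays in advance does not help. For each $N$, Appendix A uses only finitely many one-dimensional executions. Assign one coordinate to each of them. This is a single execution, and Theorem 1 holds for it with $f=\frac\lambda2\|x\|^2$ and $x_0$ a suitable basis vector.

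## 6 Relative Sparsity

Yin et al. (2018) and Candela et al. (2019) study gradient sparsification in connection with large batches and staleness. Consider exact gradients, $b=1$, and an unbiased mask that keeps each coordinate with probability $\Delta$. Then (1) becomes $O((\tau+\Delta^{-1})\kappa\log\frac1\epsilon)$, which suggests that the mask costs nothing while $\Delta^{-1}\le\tau$. Under optimal schedules this is false.

**Corollary 1.** Under Assumption 1 and delays up to $\tau$, exact gradients need $O(\tau\kappa^{s}\log\frac1\epsilon)$ iterations, with $s<0.787$. After masking with any $\Delta\le1/10$, every schedule needs $\Omega(\tau\kappa^{0.82}\log\frac1\epsilon)$ iterations in the worst case. For $\Delta\le1/\log^2\kappa$, every schedule needs $\Omega((\tau+\Delta^{-1})\kappa\log\frac1\epsilon)$.

*Proof.* Gradient descent with silver stepsizes contracts $\|x-x^\star\|^2$ by $\epsilon$ in $O(\kappa^s\log\frac1\epsilon)$ steps (Altschuler and Parrilo, 2025). Insert $\tau-1$ zero steps after each of them. For the lower bounds, apply Theorem 1 with $M=\Delta^{-1}-1$. Then $\alpha=\pi/(\pi+2\arcsin\sqrt\Delta)$, which is at least $1-\sqrt\Delta$ and exceeds $0.82$ for $\Delta\le1/10$. ∎

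This comparison counts iterations and ignores savings in communication.

## 7 Conclusion

Once stepsizes may vary, one parameter no longer describes parallel SGD. Total parallelism limits the typical stepsize, while the batch size limits the gain from long steps.

The exact exponent on $\mathcal F$ remains open. It cannot equal $\alpha$ when $b\gg M$, because it is at least $s$. We have also not treated random delays, stepsizes that adapt to the gradients, or accuracies below the noise floor of Theorem 2.

## References

- N. Agarwal, S. Goel, C. Zhang (2021). Acceleration via fractal learning rate schedules. arXiv:2103.01338.
- J. Altschuler, P. Parrilo (2024). Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint.
- J. Altschuler, P. Parrilo (2025). Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM* 72(2).
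- L. Ambrosio, N. Gigli, G. Savaré (2008). *Gradient Flows*. Birkhäuser.
- Y. Arjevani, O. Shamir, N. Srebro (2020). A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*.
- L. Bai, Y. Zeng, B. Zhou (2025). Generalization of silver stepsize schedule to stochastic optimization. arXiv:2511.21917.
- L. Bai, B. Zhou (2026). Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035.
- H. Brézis (1973). *Opérateurs maximaux monotones*. North-Holland.
- R. Candela, G. Franzese, M. Filippone, P. Michiardi (2019). Sparsification as a remedy for staleness in distributed asynchronous SGD. arXiv:1910.09466.
- B. Grimmer, K. Shu, A. Wang (2025). Composing optimized stepsize schedules for gradient descent. *Math. Oper. Res.*
- Y. Jeong, Y. Hong (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
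- Y. Kobayashi (1975). Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* 27.
- R. Leblond, F. Pedregosa, S. Lacoste-Julien (2018). Improved asynchronous parallel optimization analysis for stochastic incremental methods. *JMLR* 19.
- K. Liu, Y. Ye (2026). Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.
- H. Mania et al. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* 27.
- B. Recht, C. Ré, S. Wright, F. Niu (2011). Hogwild!: a lock-free approach to parallelizing stochastic gradient descent. *NeurIPS*.
- S. Stich, S. Karimireddy (2020). The error-feedback framework. *JMLR* 21.
- S. Stich, A. Mohtashami, M. Jaggi (2021). Critical parameters for scalable distributed learning with large batches and asynchronous updates. *AISTATS*. arXiv:2103.02351.
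- S. Vaswani, F. Bach, M. Schmidt (2019). Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*.
- P. Vernimmen, F. Glineur (2025). Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730.
- B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.
- D. Yin et al. (2018). Gradient diversity: a key ingredient for scalable distributed learning. *AISTATS*.
- D. Young (1953). On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.* 32.
- Z. Zhang, R. Jiang (2024). Accelerated gradient descent by concatenation of stepsize schedules. Preprint.

---

In all appendices we rescale so that $L=1$ and $\mu=1/\kappa$. We set
$$q:=1+M/b,\qquad\rho:=q+\tau,$$
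so that $M+b\tau\le b\rho\le2(M+b\tau)$.

## A On the Proof of Theorem 1

### A.1 Proof Overview

Fix an $\epsilon$-accurate schedule, and consider the problem $f(x)=\frac\lambda2x^2$ in $\mathcal Q$. Partition the iterations into consecutive groups of size at most $\tau$. Let each iteration see exactly the updates of the earlier groups. This is an execution of degree at most $\tau$.

A group $I$ with $H_I=\sum_{k\in I}\gamma_k$ multiplies the iterate by an independent random factor. This factor has mean $1-\lambda H_I$ and variance $(q-1)\lambda^2\sum_{k\in I}\gamma_k^2$. Hence, for every such partition and every $\lambda\in[\mu,1]$,
$$\prod_I\Big((1-\lambda H_I)^2+(q-1)\lambda^2\sum_{k\in I}\gamma_k^2\Big)\le\epsilon .\tag{2}$$
For singletons this reads $\prod_kr(\gamma_k\lambda)\le\epsilon$, where
$$r(u):=1-2u+qu^2 .$$
The function $r$ decreases on $[0,1/q]$ and increases afterwards. Also,
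$$r(u)\le e^{-u}\ \text{ on }[0,1/q],\qquad r(u)\ge(1-u)^2\ge e^{-4u}\ \text{ on }[0,\tfrac12].\tag{3}$$

We bound the clipped sum $\Sigma:=\sum_k\min\{\gamma_k,\frac12\}$ from both sides. Accuracy across all curvatures forces it to be large. Stability under noise and under delays forces it to be small.

### A.2 Lower bound on $\Sigma$

We average $\log r$ over the curvatures. Logarithmic potentials are a classical tool for noiseless stepsizes (see Altschuler and Parrilo, 2024). Noise moves the zeros off the real axis, so we need a different measure.

Put $\omega=1+i\sqrt{q-1}$. Then $r(u)=|1-\omega u|^2$ and
$$|\arg(-\omega)|=\tfrac\pi2+\arcsin q^{-1/2}=\tfrac{\pi}{2\alpha}.$$
We use the standard integral
$$\int_0^\infty\log|1+at|\;t^{-1-\alpha}\,dt=\frac{\pi\operatorname{Re}a^\alpha}{\alpha\sin\pi\alpha},\qquad a\in\mathbb C,\tag{4}$$
with the principal branch. For $a>0$ it follows by integrating by parts. It extends to the slit plane by analytic continuation of $\log(1+at)$, and to $a\le0$ by continuity.

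Let $\nu$ be the image of the measure $\frac{\sin\pi\alpha}{\pi}t^{-1-\alpha}dt$ under $\lambda=t/(1+t)$. Its density on $(0,1)$ is $\frac{\sin\pi\alpha}{\pi}\lambda^{-1-\alpha}(1-\lambda)^{\alpha-1}$. Direct integration gives
$$\int\lambda\,d\nu=1,\qquad\nu([\mu,1))=\frac{\sin\pi\alpha}{\pi\alpha}(\kappa-1)^\alpha,\qquad\int_0^\mu\lambda\,d\nu\ge\frac{\sin\pi\alpha}{\pi(1-\alpha)}\mu^{1-\alpha}\ge\frac2\pi\mu^{1-\alpha}.\tag{5}$$

**Lemma 1.** For all $\gamma\ge0$, we have $\int\log r(\gamma\lambda)\,d\nu(\lambda)\ge-8\min\{\gamma,\frac12\}$.

*Proof.* Write $1-\gamma\omega\lambda=(1+(1-\gamma\omega)t)/(1+t)$. By (4), the integral equals $\frac2\alpha\big(\operatorname{Re}(1-\gamma\omega)^\alpha-1\big)$. The number $1-\gamma\omega$ is a nonnegative combination of $1$ and $-\omega$, so its argument has modulus at most $\pi/(2\alpha)$. Thus $\operatorname{Re}(1-\gamma\omega)^\alpha\ge0$, and the integral is at least $-2/\alpha\ge-4$. For $\gamma\le\frac12$, it is also at least $-4\gamma$ by (3) and (5). ∎

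**Lemma 2.** $\Sigma\ge\frac1{16\pi}\kappa^\alpha\log\frac1\epsilon$.

*Proof.* Put $\bar\gamma_k=\min\{\gamma_k,\kappa/q\}$, $\bar S=\sum_k\bar\gamma_k$ and $\Pi(\lambda)=\prod_kr(\bar\gamma_k\lambda)$. Since $r$ increases on $[1/q,\infty)$, the truncation does not increase any factor for $\lambda\ge\mu$. Hence $\Pi\le\epsilon$ on $[\mu,1]$. On $(0,\mu]$, (3) gives $\Pi(\lambda)\le e^{-\lambda\bar S}$. By Lemma 1,
$$8\Sigma\ge-\int\log\Pi\,d\nu\ge\bar S\int_0^\mu\lambda\,d\nu+\nu([\mu,1))\log\tfrac1\epsilon .$$

If $q\ge2$, then $\bar\gamma_k\mu\le\frac12$, so $e^{-4\mu\bar S}\le\Pi(\mu)\le\epsilon$. By (5), the first term is at least $\frac1{2\pi}\kappa^\alpha\log\frac1\epsilon$.

If $q<2$, then $\alpha<\frac23$, and (5) gives $\nu([\mu,1))\ge0.4\cdot\kappa^\alpha/2\ge\kappa^\alpha/(2\pi)$. Now the second term suffices. ∎

### A.3 Upper bounds on $\Sigma$

**Lemma 3.** $\Sigma\le20N/q$.

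*Proof.* For $q<8$ this follows from $\Sigma\le N/2$. Let $q\ge8$. If $\gamma\ge4/q$, then $\log r(\gamma)\ge\log(1+2\gamma)\ge\min\{\gamma,\frac12\}$. If $\gamma<4/q$, then $\log r(\gamma)\ge-4\gamma\ge\gamma-20/q$. Now (2), with singletons and $\lambda=1$, gives $0\ge\Sigma-20N/q$. ∎

**Lemma 4.** $\Sigma\le71N/\tau$.

*Proof.* First, $N>\tau$. Otherwise all iterations could form one group, and $\max_{\lambda\in\{1/2,1\}}(1-\lambda H)^2\ge1/9$ would contradict (2).

Cut the iterations into $W=\lceil N/\tau\rceil\le2N/\tau$ consecutive windows of size at most $\tau$. Scan each window from the left, and close a group as soon as its stepsizes sum to at least $6$. Call these groups full, and let $F$ be their number. Each window has at most one remaining group, with sum below $6$. Therefore $\Sigma\le6.5F+6W$.

Let $\lambda$ be uniform on $[\frac12,1]\subseteq[\mu,1]$. A full group has $(1-\lambda H)^2\ge4$. We claim that every $H\ge0$ satisfies
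$$\mathbb E_\lambda\log(1-\lambda H)^2\ge-2(1+\log8)\ge-6.2 .$$
For $H\le\frac12$ this holds pointwise. For $H>\frac12$, use $|1-\lambda H|\ge\frac12|\lambda-1/H|$. The mean of $\log|\lambda-a|$ is smallest when $a$ is the midpoint of the interval, where it equals $-1-\log4$. This proves the claim.

Take logarithms in (2), drop the variance terms, and average over $\lambda$. We get $F\log4\le6.2W$, so $F\le4.5W$ and $\Sigma\le35.25W\le71N/\tau$. ∎

### A.4 Concluding the proof

Lemmas 3 and 4 give $\rho\Sigma\le91N$. Combine this with Lemma 2, using $91\cdot16\pi<5000$ and $b\rho\ge M+b\tau$. ∎

## B On the Proof of Theorem 2

### B.1 Proof Overview

We make SGD follow the gradient flow for time $S$ in $O(\rho S^{1-p})$ iterations, with $p=\Theta(q^{-1/2})$. The error of a schedule is summarized by two numbers, which obey a simple rule under concatenation. By this rule, one step of size $\Theta(S/\sqrt q)$ is harmless after a sequence of geometrically shrinking blocks. Such a step saves a fraction $\Theta(q^{-1/2})$ of the work, and the saving compounds over $\Theta(\log S)$ scales.

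Put $G(x):=\|\nabla f(x)\|^2+\sigma^2/(M+b)$ and $\xi_k:=g_k-\nabla f(x_k)$. Conditionally on the past,
$$\mathbb E\|g_k\|^2=\|\nabla f(x_k)\|^2+\mathbb E\|\xi_k\|^2\le q\,G(x_k).\tag{6}$$

Let $\Phi_tx$ be the solution at time $t$ of $\dot y=-\nabla f(y)$ with $y_0=x$. By convexity the maps $\Phi_t$ are nonexpansive, so $\|\nabla f(\Phi_tx)\|$ is nonincreasing in $t$. We need the classical smoothing estimate (Brézis, 1973; Ambrosio et al., 2008):
$$G(\Phi_tx)\le G(z)+\|x-z\|^2/t^2\qquad\text{for all }x,z\text{ and }t>0.\tag{7}$$
To check it, set $y_t=\Phi_tx$ and
$$V(t)=t^2\|\nabla f(y_t)\|^2+2t\big(f(y_t)-f(z)\big)+\|y_t-z\|^2.$$
Then $V'\le2\big(f(y_t)-f(z)-\langle\nabla f(y_t),y_t-z\rangle\big)\le0$ almost everywhere. By convexity, the last two terms of $V$ sum to at least $-t^2\|\nabla f(z)\|^2$. This gives (7).

### B.2 A concatenation rule

Every schedule below ends with $\tau-1$ zero steps. All its writes are therefore visible to whatever follows it. Its *length* is $S=\sum_k\gamma_k$, and its *cost* is its number of iterations. For $A,B\ge0$, define
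$$\Psi_{A,B}(x):=\inf_z\big\{A\|x-z\|^2+B\,G(z)\big\}.$$

**Definition 3.** A schedule of length $S$ has *type* $(A,B)$ if its output $X(x)$ from the starting point $x$ satisfies
$$\mathbb E\|X(x)-\Phi_Sy\|^2\le\|x-y\|^2+\Psi_{A,B}(x)+\Psi_{A,B}(y)\tag{8}$$
for all problems, all executions of degree at most $\tau$, and all $x,y$. An *$(S,\eta)$-block* is a schedule of length $S$ and type $(\eta,\eta S^2)$.

A type remains valid if $A$ or $B$ is increased. Inequality (8) is in the spirit of the discretization estimates of Kobayashi (1975).

**Lemma 5.** Run a schedule of length $S_1$ and type $(A_1,B_1)$, then one of length $S_2$ and type $(A_2,B_2)$. The concatenation has type
$$A=A_1(1+2A_2)+B_2/S_1^2,\qquad B=B_1(1+2A_2)+B_2 .$$
If the first schedule is an $(S_1,A_1)$-block, then $B=AS_1^2$, and the concatenation is an $(S_1+S_2,A)$-block.

*Proof.* Write $\Psi_i=\Psi_{A_i,B_i}$, and let $X_1$ be the output of the first schedule. Apply (8) to the second schedule conditionally on $X_1$, and then to the first. The left side of (8) for the concatenation is at most
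$$\|x-y\|^2+\big[\Psi_1(x)+\mathbb E\Psi_2(X_1)\big]+\big[\Psi_1(y)+\Psi_2(\Phi_{S_1}y)\big].$$
In the infimum defining $\Psi_2(X_1)$, choose the point $\Phi_{S_1}x$. By (8) with $y=x$, we have $\mathbb E\|X_1-\Phi_{S_1}x\|^2\le2\Psi_1(x)$. So the first bracket is at most
$$(1+2A_2)\Psi_1(x)+B_2G(\Phi_{S_1}x).$$
By (7), this is at most $A\|x-z\|^2+B\,G(z)$ for every $z$, and hence at most $\Psi_{A,B}(x)$. The second bracket is at most $\Psi_1(y)+B_2G(\Phi_{S_1}y)\le\Psi_{A,B}(y)$, for the same reason. ∎

### B.3 Two elementary schedules

**Lemma 6.** One step of any size $\gamma>0$, followed by $\tau-1$ zeros, has type $(3q\gamma^2,3q\gamma^2)$ and cost $\tau$.

*Proof.* Let $y_t=\Phi_ty$. By monotonicity of $\nabla f$,
$$\tfrac{d}{dt}\|x-t\nabla f(x)-y_t\|^2\le2t\langle\nabla f(x)-\nabla f(y_t),\nabla f(x)\rangle\le2t\big(\|\nabla f(x)\|^2+\|\nabla f(x)\|\|\nabla f(y)\|\big).$$
Integrate over $[0,\gamma]$, add the variance $\gamma^2\mathbb E\|\xi_0\|^2$, and use (6). This gives
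$$\mathbb E\|X(x)-y_\gamma\|^2\le\|x-y\|^2+\gamma^2\big((q+\tfrac12)G(x)+\tfrac12G(y)\big).$$
Smoothness gives $G\le\Psi_{2,2}$, and $2q+1\le3q$. ∎

**Lemma 7.** For $S>0$ and $0<v\le1$, there is a schedule of length $S$, type $(v,vS)$ and cost at most $8\rho S/v+\tau$.

*Proof.* Take $n=\lceil8\rho S/v\rceil$ steps of size $\gamma=S/n$, followed by $\tau-1$ zeros. Put
$$u=\gamma\rho\le v/8,\qquad G_k=\mathbb E\,G(x_k),\qquad R_k=\mathbb E\|x_k-\tilde x_k\|^2,\qquad\Gamma=\gamma\sum_{k<n}G_k .$$

*Read errors.* This part follows Stich et al. (2021, Appendix A). We have $x_k-\tilde x_k=\gamma\sum_{k-\tau<j<k}(I-J_j^k)(\nabla f(x_j)+\xi_j)$. The noise terms are orthogonal in expectation, because the matrices are fixed. By (6),
$$R_k\le2\gamma^2\rho\sum_{k-\tau<j<k}G_j,\qquad\text{and so}\qquad\gamma\sum_{k<n}R_k\le2u^2\Gamma .\tag{9}$$

*Bound on $\Gamma$.* Fix $z$, and let $D(x)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. This function is $1$-smooth, and $0\le D(x)\le\frac12\|x-z\|^2$. By smoothness and Young's inequality,
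$$\langle\nabla D(\tilde x_k),\nabla f(x_k)\rangle\ge\tfrac12\|\nabla f(x_k)\|^2-\|x_k-\tilde x_k\|^2-\|\nabla f(z)\|^2 .$$
Together with (6) and $\gamma q\le u$, this yields
$$\mathbb ED(\tilde x_{k+1})\le\mathbb ED(\tilde x_k)-\gamma\big(\tfrac12G_k-R_k-G(z)\big)+\tfrac12\gamma uG_k .$$
Summing and using (9), we get $(\frac12-2u^2-\frac u2)\Gamma\le\frac12\|x-z\|^2+S\,G(z)$. Hence $\Gamma\le2\|x-z\|^2+4S\,G(z)$.

*Distance to the flow.* For $t\in[0,\gamma]$, put
$$y'=\Phi_{k\gamma+t}\,y,\qquad a=\nabla f(x_k)-\nabla f(y'),\qquad e=x_k-\tilde x_k+t\nabla f(x_k).$$
Cocoercivity states that $\langle a,x_k-y'\rangle\ge\|a\|^2$. Therefore
$$\tfrac d{dt}\|\tilde x_k-t\nabla f(x_k)-y'\|^2=-2\langle a,x_k-y'\rangle+2\langle a,e\rangle\le\tfrac12\|e\|^2\le\|x_k-\tilde x_k\|^2+\gamma^2\|\nabla f(x_k)\|^2 .$$
Integrate, add the variance $\gamma^2\mathbb E\|\xi_k\|^2\le\gamma^2qG_k$, and sum over $k$. Since $\gamma^2+\gamma q\le u$,
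$$\mathbb E\|\tilde x_n-\Phi_Sy\|^2-\|x-y\|^2\le(2u^2+u)\Gamma\le2u\Gamma\le v\|x-z\|^2+vS\,G(z).$$
Take the infimum over $z$. ∎

### B.4 The recursive construction

**Lemma 8.** Let $p=10^{-6}/\sqrt q$ and $K=10^{11}$. Suppose that $S\ge1$, $0<\eta\le10^{-4}$ and $w:=S\eta^3\ge10^{-18}$. Then there is an $(S,\eta)$-block of cost at most $K\rho Sw^{-p}$.

*Proof.* We use induction on $\lfloor S\rfloor$, for all $\eta$ at once. Case 1 does not use the induction hypothesis. In Cases 2 and 3 we have $S>10^{12}q$, and every block used has length in $[1,S-1]$.

**Case 1: $w\le q$ (short steps).** Let $S_1=\min\{S,\sqrt{2S/\eta}\}\ge1$. Lemma 7 with $v=\eta/6$ gives an $(S_1,\eta/6)$-block.

If $S_1<S$, append the schedule of Lemma 7 with length $S-S_1$ and $v=1$. It has type $(1,S)$. By Lemma 5 the result is a block with $A=\eta/2+S/S_1^2=\eta$.

In both situations the cost is at most
$$48\rho S_1/\eta+8\rho S+2\tau\le\rho S\,(68w^{-1/2}+10)\le7\cdot10^{10}\rho S .$$
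This suffices, because $w^p\le q^p\le1.01$.

**Case 2: $w>q$ and $\eta\le5\cdot10^{-6}$ (splitting).** Run a $(0.99S,\,0.997\eta)$-block and then a $(0.01S,\,20\eta)$-block. Their values of $w$ are at least $0.98w$ and $80w$, so the induction hypothesis applies. By Lemma 5 we obtain a block with
$$A=0.997\eta\,(1+40\eta)+20\eta/99^2\le\eta .$$
Its cost is at most
$$K\rho Sw^{-p}\big(0.99\cdot0.98^{-p}+0.01\cdot80^{-p}\big).$$
The last factor is convex in $p$. It equals $1$ at $p=0$ and is below $0.999$ at $p=\frac14$. It is therefore at most $1$.

**Case 3: $w>q$ and $\eta>5\cdot10^{-6}$ (a long step).** Put $\delta=10^{-4}/\sqrt q=100p$. Let $m$ be the largest integer with $2^m-1\le(1-\delta)S$. For $1\le j\le m$, define
$$s_j=\frac{2^{j-1}(1-\delta)S}{2^m-1},\qquad\eta_j=10^{-6}\max\big\{2^{(j-m)/3},\,s_j^{-1/3}\big\}.$$
Then $1\le s_1<3$, $s_m\ge S/3$ and $\sum_js_j=(1-\delta)S$. Moreover $\eta_j\le10^{-6}$, and
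$$\sum_j\eta_j\le\frac{2\cdot10^{-6}}{1-2^{-1/3}}\le10^{-5}.$$
We have $w_j:=s_j\eta_j^3=10^{-18}\max\{4^{j-m}s_m,1\}$, so the induction hypothesis provides an $(s_j,\eta_j)$-block for each $j$.

Run these blocks in the order $j=m,m-1,\dots,1$. Then take one step of size $\delta S$, as in Lemma 6. The total length is $S$.

*Type.* Set $s_0=1$ and $B_0=3q\delta^2S^2\le2.7\cdot10^{-7}s_m^2$. The long step has type $(B_0/s_0^2,B_0)$. Prepend the blocks one at a time. By Lemma 5, the part that starts with block $j$ has type $(B_j/s_j^2,B_j)$, where
$$B_j=\eta_js_j^2\big(1+2B_{j-1}/s_{j-1}^2\big)+B_{j-1}\le(1+18\eta_j)B_{j-1}+\eta_js_j^2 .$$
Here we used $s_j\le3s_{j-1}$. It follows that
$$B_m\le e^{18\cdot10^{-5}}\big(2.7\cdot10^{-7}+\tfrac43\cdot10^{-6}\big)s_m^2\le\eta s_m^2 .$$
So the whole schedule is an $(S,\eta)$-block.

*Cost.* Since $w\le10^{-12}S$, we have $w/w_j\le3\cdot10^6\cdot4^{m-j}\le e^{15}4^{m-j}$. Also,
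$$\sum_js_j\big(4^{p(m-j)}-1\big)\le s_m\sum_{i\ge0}2^{-i}(4^{pi}-1)=s_m\frac{2(4^p-1)}{2-4^p}\le3ps_m .$$
The blocks therefore cost at most
$$K\rho\sum_js_jw_j^{-p}\le K\rho Sw^{-p}\,e^{15p}(1+3p)(1-\delta)\le K\rho Sw^{-p}\,e^{18p-\delta}\le K\rho Sw^{-p}\big(1-\tfrac\delta2\big).$$
The long step costs $\tau\le\rho$. Since $Sw^{-p}\ge w^{1-p}\ge\sqrt q$, this is at most $\frac\delta2K\rho Sw^{-p}$. Adding the two costs completes the induction. ∎

### B.5 Concluding the proof

Apply Lemma 8 with $S=\kappa$ and $\eta=10^{-4}$. The block costs at most $2K\rho\kappa^{1-p}$. Use (8) with $y=x$, and choose $z=x^\star$ in $\Psi$:
$$\mathbb E\|X(x)-\Phi_\kappa x\|^2\le2\eta\big(\|x-x^\star\|^2+\kappa^2G(x^\star)\big).$$
Strong convexity gives $\|\Phi_\kappa x-x^\star\|\le e^{-1}\|x-x^\star\|$. Since $2e^{-2}+4\eta\le e^{-1}$,
$$\mathbb E\|X(x)-x^\star\|^2\le e^{-1}\|x-x^\star\|^2+\frac{4\eta\,\sigma^2}{\mu^2(M+b)} .$$
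Repeating the block $\lceil\log\frac1\epsilon\rceil$ times proves Theorem 2 with $c=10^{-6}$. ∎

## C On the Proof of Theorem 3

The lower bound is Theorem 1. On $\mathcal Q$ each coordinate evolves as a one-dimensional problem. It therefore suffices to find a schedule of cost $O(\rho\kappa^\alpha)$ that contracts the second moment by $e^{-1}$ for every $\lambda\in[\mu,1]$, and to repeat it. The schedule has two phases.

**Power-law phase.** Let $H=200\kappa/\sqrt q$ and $n=\lceil(400\kappa)^\alpha\rceil$. Take steps of size $h_k=Hk^{-1/\alpha}$ for $k=3,\dots,n$, each followed by $\tau-1$ zeros. They multiply the second moment by $\exp\sum_{k=3}^n\phi(k)$, where $\phi(t)=\log r(H\lambda t^{-1/\alpha})$.

Since $\operatorname{Re}(-\omega)^\alpha=0$, identity (4) and a change of variables give $\int_0^\infty\phi=0$. The function $\phi$ decreases up to $t_*=(qH\lambda)^\alpha>3$ and increases afterwards. Let $k_*=\lfloor t_*\rfloor$. Comparing sums with integrals on both sides of $t_*$ gives
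$$\sum_{k\ge3}\phi(k)\le\int_2^{k_*}\phi+\int_{k_*+1}^\infty\phi=-\int_0^2\phi-\int_{k_*}^{k_*+1}\phi .$$

Put $v=\sqrt qH\lambda\ge200$ and $a=(H\lambda)^\alpha\le v$. From $r(u)\ge(\sqrt q\,u-1)^2$ we get $\phi\ge2\log(v/4-1)$ on $(0,2]$. From $r(u)\ge(1-u)^2$ and $1/\alpha\ge1$ we get $\phi(t)\ge2\log|1-a/t|$, and hence
$$-\phi(t)\le2\log(1+v)+2\log^+\frac1{|t-a|}.$$
The integral of $\log^+(1/|t-a|)$ over a unit interval is at most $1+\log2$. Therefore
$$\sum_{k\ge3}\phi(k)\le-4\log(v/4-1)+2\log(1+v)+2+2\log2\le-1 .$$
The last inequality holds at $v=200$, and the expression decreases in $v$.

For $k\ge n$ we have $h_k\le1/(2\sqrt q)$, so $\phi(k)\ge-4\lambda h_k$ by (3). Since $1/\alpha-1\ge2/(\pi\sqrt q)$,
$$\sum_{k>n}h_k\le\frac{nh_n}{1/\alpha-1}\le n .$$
This phase thus multiplies the second moment by at most $e^{-1+4n\lambda}$.

**Constant phase.** Take $\lceil16\rho n\rceil$ steps of size $\gamma=1/(4\rho)$, followed by $\tau-1$ zeros. With $R_k$ as in Lemma 7, expanding the square gives
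$$\mathbb E\tilde x_{k+1}^2=(1-\gamma\lambda)\,\mathbb E\tilde x_k^2-\gamma\lambda\big[(1-q\gamma\lambda)\,\mathbb Ex_k^2-R_k\big].$$
Here $1-q\gamma\lambda\ge\frac34$, and (9) gives $R_k\le\frac1{8\rho}\sum_{k-\tau<j<k}\mathbb Ex_j^2$.

Multiply by the weights $(1-\gamma\lambda)^{-k-1}$ and sum over $k$. Over $\tau$ iterations the weights change by a factor of at most $4/3$. So the weighted sum of the $R_k$ is at most $\frac16$ of the weighted sum of the $\mathbb Ex_k^2$, and the weighted sum of the brackets is nonnegative. This phase therefore multiplies the second moment by at most $(1-\gamma\lambda)^{\lceil16\rho n\rceil}\le e^{-4n\lambda}$.

Together, the two phases contract by $e^{-1}$ at cost $O(\rho n)=O(\rho\kappa^\alpha)$. ∎
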